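# Gaussian Reductions for General Noise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reductions between location models. Given a single observation $y=\theta+\xi$ of an unknown bounded parameter, the task is to output a sample whose law is within total variation $\delta$ of $\mathcal N(\theta,\sigma^2)$. Such a reduction lets every algorithm for Gaussian noise run under the noise $\xi$. For a continuum of parameters, efficient reductions with $\sigma$ polylogarithmic in $1/\delta$ have required that **(i)** the noise belongs to one of a few special families, and **(ii)** its law is known.

We treat arbitrary noise, with no assumption of moments, symmetry, smoothness, or a density. Let $\alpha$ be the largest mass that the noise puts on an interval as long as the parameter range. **(i)** Every known noise law admits an efficient reduction with $\sigma=\tilde O(1/\alpha)$. This is optimal up to logarithms for every unimodal density. **(ii)** For unknown noise, $T$ noise samples suffice to convert $T$ observations. **(iii)** With no information on the noise, a Gaussian output at this scale is impossible. However, the observations can still be converted into unbiased two-valued labels for the *centered* signal, of magnitude $\tilde O(1/\alpha)$.

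## 1 Introduction

Many learning algorithms are analyzed under Gaussian noise, while real measurements may be skewed, heavy tailed, or mostly outliers. The usual response is to redesign each algorithm. An alternative, which goes back to Blackwell (1953) and Le Cam (1964), is a *reduction*: a randomized map that changes the noise and preserves the signal. One reduction transfers all algorithms at once. In high-dimensional problems each coordinate of the signal is observed only once, so the map must work without estimating that coordinate.

Efficient single-sample reductions are of two kinds. **(a)** When the parameter takes *two or three values*, there are flexible constructions (Ma and Wu, 2015; Brennan et al., 2018; Brennan and Bresler, 2020). **(b)** When it ranges over a *continuum*, Lou et al. (2024) give reductions from Laplace, Erlang and uniform noise, by explicitly inverting each of these sources. This leaves open the general question:

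> Which noise laws can be efficiently converted into Gaussian noise, at what cost in variance, and how much must be known about them?

We show that all of them can. Let $|\theta|\le1$, and suppose that some interval of length $2$ has noise mass at least $\alpha$. Our results are the following (see Table 1):

- For every known noise law, we reach total variation $\delta$ with $\sigma=\alpha^{-1}\log(2/\alpha)\cdot\mathrm{polylog}(1/\delta)$. Both the factor $1/\alpha$ and some power of $\log(1/\delta)$ are necessary.
- For unknown noise, converting $T$ observations into Gaussians requires $\sigma=\Omega(T^{1/4})$. Nevertheless, they can be converted into labels $\pm\sigma$ whose means are the centered signal, with $\sigma=\tilde O(1/\alpha)$. The signal may be chosen adaptively, and $\alpha$ need not be known.
- Given $T$ samples of pure noise, the Gaussian output is again possible with $\sigma=\tilde O(1/\alpha)$.

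The logarithmic exponents in our bounds are large, and we have not optimized them.

Our use of bounded scores and centering follows the approach that Norman, Weinberger and Levy (2022) used for linear regression with oblivious outliers. They use a loss with a bounded score and split its expectation into a clean part and a corrupted part. After centering, the corrupted part has a favorable sign whatever its distribution, so it can be discarded. A classical positivity argument gives a similar split in the frequency domain. Together with a covering argument for polynomials, it yields bounded scores that are almost exactly *unbiased*.

### Related Work

Asymptotic equivalence relates regression with non-Gaussian noise to Gaussian models (Grama and Nussbaum, 2002; Cai and Zhou, 2009). It relies on smoothness of the signal, so that neighboring observations can be pooled. We assume only that the signal is bounded.

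**Finite-sample transfer of algorithms:** The closest work is Lou et al. (2024). We follow their scheme of constructing a signed kernel and then sampling by rejection. For their three sources they obtain a better logarithmic factor than ours, and for Laplace and Erlang noise they allow unbounded parameters. Lou et al. (2025) study the opposite direction, starting from a Gaussian source.

d'Orsi et al. (2023) transfer a class of sum-of-squares estimators from Gaussian noise of scale $1/\alpha$ to symmetric noise. Unlike us, they allow the noise law to vary between coordinates. Our transfer applies to every algorithm and needs no symmetry. Diakonikolas et al. (2023) handle asymmetric noise for generalized linear models with a known link.

**Tools:** Relating concentration to characteristic functions through positivity is classical (Esseen, 1966). Finding an approximate inverse of a channel by linear programming, and analyzing the dual with polynomials, follows Moitra and Saks (2013). Our covering argument is in the spirit of Cartan's lemma (see Boas, 1954).

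| Paper | Noise | Access to the noise | What is transferred | Scale $\sigma$ |
|---|---|---|---|---|
| Lou et al. (2024) | Laplace, Erlang, uniform | Law | All Gaussian algorithms | $O(\sqrt{\log(1/\delta)})$ |
| d'Orsi et al. (2023) | Independent, symmetric | None | Sum-of-squares estimators | $O(1/\alpha)$ |
| Theorem 4.2 | Any | Law | All Gaussian algorithms | $\tilde O(1/\alpha)$ |
| Theorem 6.1 | Any, i.i.d. | $T$ samples | All Gaussian algorithms | $\tilde O(1/\alpha)$ |
| Theorem 5.1 | Any, i.i.d. | None | All algorithms for unbiased $\pm\sigma$ labels, up to an offset | $\tilde O(1/\alpha)$ |

*Table 1: Transfer results. The last two rows are stated for a small constant total variation error over all $T$ outputs.*

## 2 Problem Formulation

**Model 2.1.** $\qquad y=\theta+\xi,\qquad \xi\sim P,$

where the noise $\xi$ is independent of $\theta$. When there are several observations, each has its own parameter $\theta_t$ and a fresh draw $\xi_t\sim P$.

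**Gaussian Reduction:** A $(\sigma,\delta)$-*reduction* for $P$ is a randomized map $K$, not depending on $\theta$, such that
$$\mathrm{TV}\big(K(\theta+\xi),\,\mathcal N(\theta,\sigma^2)\big)\le\delta\qquad\text{for all }|\theta|\le1 .$$
Applied to $T$ coordinates, it has error at most $T\delta$. This is why the dependence of $\sigma$ on $1/\delta$ should be polylogarithmic.

**Example 2.2.** Let $\xi$ be uniform on $\{0,A\}$. For any fixed $\sigma$, adding Gaussian noise to $y$ has error tending to $1/2$ as $A\to\infty$. One might first apply the Huber score, which clips $y$ to $[-R,R]$ for some $R\ge1$. But if $A=R$, the clipped value has mean $\frac12(\theta+\min\{\theta,0\}+R)$. Thus clipping distorts the signal nonlinearly.

We use two assumptions.

**Assumption 2.3** (Bounded Parameter). $|\theta|\le1$.

**Assumption 2.4** (Inlier Mass). $P([a-1,a+1])\ge\alpha$ for some $a\in\mathbb R$.

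Every distribution satisfies Assumption 2.4 with some $\alpha>0$. Here $\alpha$ is the mass of the *inliers*, whereas Norman et al. use it for the outliers. The range $|\theta|\le D$ is handled by rescaling.

**Additional Definitions & Notations:** We write $\varphi(\omega)=\mathbb Ee^{i\omega\xi}$ and $H_L=\sum_{l=1}^L1/l$. For integers $k,L\ge1$, set
$$\gamma:=(4k)^{-65},\qquad \Omega_L:=\Big\{\frac l{4L}: l\in\mathbb Z,\ |l|\le L\Big\}.$$
The letter $C$ denotes absolute constants. $G$ is a standard Gaussian, $\mathsf n$ is its density, and $\|\cdot\|_{\mathsf n}$ is the norm of $L^2(\mathsf n)$.

We work with real arithmetic and count linear programs of polynomial size as efficient. Rounding their data to polynomially many bits, with matching slack in the constraints, changes our bias bounds by exponentially small amounts.

**Property 2.5.** The Hermite polynomials $\mathrm{He}_j(z)=\mathbb E(z+iG)^j$ are orthogonal in $L^2(\mathsf n)$ and satisfy
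$$\|\mathrm{He}_j\|_{\mathsf n}^2=j!,\qquad |\mathrm{He}_j(z)|\le(|z|+\sqrt j)^j,\qquad \frac{\mathsf n(z-u)}{\mathsf n(z)}=\sum_{j\ge0}\frac{u^j}{j!}\mathrm{He}_j(z).$$

## 3 Bounded Scores For General Noise

We look for scores of the form $\sum_\omega c_\omega e^{i\omega y}$. Such a score is bounded by $\|c\|_1$, and its mean is $\sum_\omega c_\omega\varphi(\omega)e^{i\omega\theta}$. Ordinary deconvolution would divide by $\varphi$. We cannot do so, because $\varphi$ may vanish on whole intervals, at many different scales.

The only property of the noise that we use is that outliers cannot cancel the contribution of inliers.

**Lemma 3.1.** *For every finite $S\subset[0,1/4]$,*
$$\sum_{x,x'\in S}|\varphi(x-x')|\ge\tfrac34\alpha|S|^2 .$$

*Proof.* Let $V=|\sum_{x\in S}e^{ix(\xi-a)}|^2$. Then
$$\sum_{x,x'\in S}|\varphi(x-x')|\overset{(a)}\ge\mathbb E\big[V\mathbf 1_{|\xi-a|\le1}\big]+\mathbb E\big[V\mathbf 1_{|\xi-a|>1}\big]\overset{(b)}\ge\alpha\cos^2(1/4)\,|S|^2 .$$
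Step $(a)$ expands the square. Step $(b)$ discards the nonnegative outlier term, and uses that for an inlier each summand has real part at least $\cos(1/4)$. ∎

Thus $\varphi$ is large on average over every difference set. The next lemma provides a large difference set on which a given polynomial is not small.

**Lemma 3.2.** *Let $r$ be a complex polynomial of degree at most $k$ with $r(0)=1$. Every finite $X\subset\mathbb R$ has a subset $S$ with $|S|\ge\gamma|X|$ such that $|r(x-x')|\ge1/2$ for all $x,x'\in S$.*

*Proof Sketch.* The roots define $O(\log k)$ scales. Every point where $r$ is small has many roots nearby at one of these scales, and such points can be covered by few intervals. We keep a random constant fraction of the dyadic cells at each scale and delete conflicts. The full proof is in Appendix A. ∎

Together, the two lemmas show that $\varphi$ cannot hide any coefficient of a polynomial.

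**Theorem 3.3.** *Let $L\ge4/(\alpha\gamma)$ and $\rho:=\alpha\gamma/(400kH_L)$. Every complex polynomial $q(z)=\sum_{j=0}^kq_jz^j$ satisfies*
$$|q_j|\le\rho^{-j}\max_{\omega\in\Omega_L}|q(\omega)\varphi(\omega)|,\qquad 0\le j\le k.$$

*Proof.* Denote the maximum by $\beta$. Since $\varphi(0)=1$, we have $|q_0|\le\beta$. Put $g(z)=(q(z)-q_0)/z$, so that
$$|\omega g(\omega)\varphi(\omega)|\le2\beta\qquad\text{on }\Omega_L.\tag1$$
We may assume $g\ne0$. Write $g(z)=g_*\prod_l(z-z_l)$ and set $A=|g_*|\prod_l(\rho+|z_l|)$. Then $|g|\le A$ on the disc $|z|\le\rho$. By Cauchy's estimate $|q_j|\le A\rho^{1-j}$ for $j\ge1$, so it suffices to prove $A\le\beta/\rho$.

Let $r(z)=\prod_{|z_l|>k\rho}(1-z/z_l)$, and take $|\omega|\ge3k\rho$. A root with $|z_l|\le k\rho$ satisfies $|\omega-z_l|\ge2k\rho\ge\rho+|z_l|$. Every other root satisfies
$$|\omega-z_l|\ge\frac{\rho+|z_l|}{1+1/k}\,|1-\omega/z_l| .$$
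Multiplying these bounds gives $|g(\omega)|\ge A|r(\omega)|/3$.

Apply Lemma 3.2 to $r$ and $X=\{l/(4L):1\le l\le L\}$. By (1), any $x,x'\in S$ with $|x-x'|\ge3k\rho$ satisfy
$$|\varphi(x-x')|\le\frac{12\beta}{A|x-x'|}.$$
Therefore, for some $x\in S$,
$$\tfrac34\alpha\gamma L\overset{(a)}\le\sum_{x'\in S}|\varphi(x-x')|\overset{(b)}\le1+24k\rho L+\frac{96\beta LH_L}A\overset{(c)}\le\tfrac12\alpha\gamma L+\frac{96\beta LH_L}A .$$
Here $(a)$ is Lemma 3.1. Step $(b)$ uses $|\varphi|\le1$ at the grid points within $3k\rho$ of $x$, and the preceding bound at the others. Step $(c)$ uses the choices of $L$ and $\rho$. Hence $A\le384\beta H_L/(\alpha\gamma)\le\beta/\rho$. ∎

**Choice of the score:** Let $\mathrm{LP}_j(\varphi)$ be the following linear program over $c\in\mathbb C^{\Omega_L}$:
$$\min\ \sum_\omega\big(|\mathrm{Re}\,c_\omega|+|\mathrm{Im}\,c_\omega|\big)\quad\text{s.t.}\quad\sum_\omega c_\omega\varphi(\omega)\omega^l=\mathbf 1\{l=j\},\quad 0\le l\le k .$$

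**Lemma 3.4.** *In the setting of Theorem 3.3, $\mathrm{LP}_j(\varphi)$ is feasible and has value at most $2\rho^{-j}$.*

*Proof.* By Theorem 3.3, the functional $(q\varphi)|_{\Omega_L}\mapsto q_j$ is well defined on a subspace of $\ell_\infty(\Omega_L)$ and has norm at most $\rho^{-j}$. Its Hahn–Banach extension is a feasible vector with $\|c\|_1\le\rho^{-j}$. The objective is at most $2\|c\|_1$. ∎

## 4 The Known Noise Case

We first determine how large $\sigma$ must be, and then give a reduction that matches this up to logarithms.

### 4.1 A Small Variance is Generally Impossible

**Lemma 4.1.**

**(i)** *Let $P$ have a unimodal density, let $\alpha=\sup_aP([a-1,a+1])$, and suppose $\alpha+2\delta\le1/2$. Every $(\sigma,\delta)$-reduction has $\sigma\ge\frac2{3(\alpha+2\delta)}$.*

**(ii)** *For every $\alpha\le1/4$ there is a law satisfying Assumption 2.4 with the following property. If $m\ge10$ is an integer and $\delta\le(4\alpha/m)^m$, every $(\sigma,\delta)$-reduction has $\sigma\ge\sqrt m/(32\alpha)$.*

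*Proof.* (i) For a unimodal density $p$, the function $p(y+1)-p(y-1)$ changes sign once. Hence $\mathrm{TV}(\xi-1,\xi+1)=\alpha$. By data processing,
$$\mathbb P(|G|\le1/\sigma)=\mathrm{TV}\big(\mathcal N(-1,\sigma^2),\mathcal N(1,\sigma^2)\big)\le\alpha+2\delta.$$
The left side is at least $\frac23\min\{1,1/\sigma\}$, which gives the claim.

(ii) Let $b=4\alpha$ and $p(y)=(1-\cos by)/(\pi by^2)$. This density has mass at least $b/4$ on $[-1,1]$. Its Fourier transform is supported on $[-b,b]$, so Bernstein's inequality for band-limited functions gives $\|p^{(m)}\|_1\le b^m$ (Boas, 1954, Chapter 11).

Let $\nu$ be the $m$-fold convolution of the signed measure with masses $\pm\frac12$ at $\pm\frac1m$. It is supported on $[-1,1]$, has total absolute mass $1$, and satisfies $\|\nu*p\|_1\le(b/m)^m$. Integrating the guarantee of the reduction against $\nu$ gives, for every $\omega$,
$$|\sin(\omega/m)|^me^{-\sigma^2\omega^2/2}\le\|\nu*\mathcal N(0,\sigma^2)\|_1\le(b/m)^m+2\delta\le3(b/m)^m .$$
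At $\omega=10b\le m$ we have $\sin(\omega/m)\ge8b/m$. Therefore $50\sigma^2b^2\ge m\log8-\log3\ge m$. ∎

As $\delta\to0$, part (ii) forces $\sigma=\Omega\big(\alpha^{-1}\sqrt{\log(1/\delta)/\log\log(1/\delta)}\big)$.

### 4.2 A Reduction for Every Noise Distribution

The Gaussian likelihood ratio is a power series in $\theta$. Algorithm 1 replaces each $\theta^j/j!$ in this series by a bounded, nearly unbiased score.

> **Algorithm 1: Gaussian reduction for known noise**
>
> **Input:** $\varphi,k,L,\sigma$, and an observation $y$.
>
> 1. For $j=1,\dots,k$, solve $\mathrm{LP}_j(\varphi)$ to get $c^{(j)}$. Set $\psi_j(y):=\mathrm{Re}\big(i^{-j}\sum_\omega c^{(j)}_\omega e^{i\omega y}\big)$.
> 2. Set $h_y(z):=\sum_{j=1}^k\sigma^{-j}\psi_j(y)\mathrm{He}_j(z)$ and $I:=[-\sqrt{2k},\sqrt{2k}]$.
> 3. Draw $Z\sim\mathcal N(0,1)$ and accept it with probability $\frac12(1+h_y(Z))\mathbf 1_I(Z)$. Repeat until acceptance.
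>
> **Return:** $\sigma Z$.

**Theorem 4.2.** *Let $P$ be any law satisfying Assumption 2.4, and let $\delta\in(0,1/2]$. Set $k=\lceil2\log(3/\delta)\rceil$ and $L=\lceil4/(\alpha\gamma)\rceil$. Algorithm 1 is a $(\sigma,\delta)$-reduction for every $\sigma\ge12\sqrt k/\rho$, and in particular for every*
$$\sigma\ge\frac{C\log(2/\alpha)\log^{67}(2/\delta)}{\alpha}.$$
*Its expected running time is polynomial in $1/\alpha$ and $\log(1/\delta)$.*

*Proof.* Lemma 3.4 gives $|\psi_j|\le2\rho^{-j}$. By Property 2.5 and $j!\le k^j$, for every $y$,
$$\sup_{z\in I}|h_y(z)|\le2\sum_{j\ge1}\Big(\frac{3\sqrt k}{\rho\sigma}\Big)^j\le\frac23,\qquad\|h_y\|_{\mathsf n}^2\le4\sum_{j\ge1}\Big(\frac k{\rho^2\sigma^2}\Big)^j\le\frac4{143}.$$
So step 3 is well defined and uses $O(1)$ trials in expectation.

The function $\mathsf n(1+h_y)$ integrates to $1$. Since $\mathbb P(G\notin I)\le e^{-k}$, Cauchy–Schwarz bounds its absolute mass outside $I$ by $2e^{-k/2}$. Restricting it to $I$ and normalizing therefore changes it by at most $4e^{-k/2}$ in $L^1$. Let $p_\theta$ be the density of the accepted $Z$, and let $\bar h=\mathbb Eh_{\theta+\xi}$. Averaging over $y$ gives
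$$\|p_\theta-\mathsf n(1+\bar h)\|_1\le4e^{-k/2}.\tag2$$

On $\Omega_L$, the function $e^{i\omega\theta}$ is within $4^{-k}$ of its Taylor polynomial of degree $k$. The constraints of $\mathrm{LP}_j$ extract the $j$-th coefficient of this polynomial, so
$$\mathbb E\psi_j(\theta+\xi)=\theta^j/j!+d_j,\qquad|d_j|\le2\rho^{-j}4^{-k}.$$
By Property 2.5,
$$\Big\|1+\bar h-\frac{\mathsf n(\cdot-\theta/\sigma)}{\mathsf n}\Big\|_{\mathsf n}^2=\sum_{j=1}^k\frac{d_j^2\,j!}{\sigma^{2j}}+\sum_{j>k}\frac{\theta^{2j}}{\sigma^{2j}j!}.\tag3$$
The first sum is at most $\frac4{143}16^{-k}$. The second is at most $\frac1{143}144^{-k}$, since $\sigma\ge12$. Hence $\mathsf n(1+\bar h)$ is within $4^{-k}$ of $\mathsf n(\cdot-\theta/\sigma)$ in $L^1$. Together with (2), the total variation error is at most $3e^{-k/2}\le\delta$.

Finally, $12\sqrt k/\rho=4800k^{3/2}(4k)^{65}H_L/\alpha$ and $H_L=O(\log(2k/\alpha))$, which gives the displayed bound. ∎

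Consequently, for every $\theta\in[-1,1]^T$, a vector $\theta+\xi$ with i.i.d. noise can be mapped to within any inverse polynomial distance of $\mathcal N(\theta,\sigma^2I_T)$, with $\sigma=\tilde O(1/\alpha)$. The map acts on each coordinate separately, so it preserves any structure of $\theta$, such as sparsity or low tensor rank.

## 5 The Unknown Noise Case

We now require a single procedure for all noise laws. Adding a constant to the signal and subtracting it from the noise leaves the data unchanged. The signal can therefore be preserved only up to a common offset.

### 5.1 A Gaussian Output is Generally Impossible

Let $T$ be large and even. Suppose that one map sends $y\in\mathbb R^T$ to within total variation $1/4$ of $\mathcal N(\theta-\mu\mathbf 1,\sigma^2I_T)$, for every $\theta$ and every $P$ supported on $[-1,1]$. The offset $\mu$ may depend on $\theta$ and $P$.

Consider two instances. In the first, $\theta=0$ and the noise consists of random signs. In the second, $\theta$ consists of random signs and the noise is zero. The observations have the same law in both. So the two targets, the second averaged over $\theta$, are within total variation $1/2$ of each other.

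Under these targets, the statistic $T^{-1}\sum_{t\le T/2}(\tilde y_{2t}-\tilde y_{2t-1})^2$ has means $\sigma^2$ and $\sigma^2+1$, respectively. Its variance is $O((1+\sigma^4)/T)$. Chebyshev's inequality now forces $\sigma=\Omega(T^{1/4})$, although $\alpha=1$.

### 5.2 A Reduction to Centered Binary Labels

The obstruction concerns second moments, and it disappears for a two-valued output. We use $2T$ observations in two phases, and center the signal at $\bar\theta:=T^{-1}\sum_{t\le T}\theta_t$.

> **Algorithm 2: Binary reduction for unknown noise**
>
> **Input:** $T\ge2$; $\epsilon,\delta\in(0,1/2]$; a shift $b\in[-1,1]$, by default $0$.
>
> **Phase 1: Compute the score**
> 1. Set $k:=\lceil\log_2T\rceil$, $L:=T$, $\Lambda:=\log(24T/\delta)$, and $\hat\varphi(\omega):=T^{-1}\sum_{t\le T}e^{i\omega y_t}$.
> 2. Solve $\mathrm{LP}_1(\hat\varphi)$. Denote the solution by $c$ and the value by $B$.
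> 3. Set $\psi(y):=\mathrm{Im}\sum_\omega c_\omega e^{i\omega y}$. Choose any $\sigma\ge\hat\sigma:=30B\sqrt\Lambda/\epsilon$.
>
> **Phase 2: Relabel**
>
> For $t=T+1,\dots,2T$, output $\tilde y_t=\pm\sigma$ with probabilities $\frac12\big(1\pm(\psi(y_t)+b)/\sigma\big)$.

The constraint $l=0$ of the program centers the score on the first sample. The constraint $l=1$ fixes its slope, and the remaining constraints remove the distortion seen in Example 2.2.

The parameters may be selected adaptively by a *user*, such as a bandit algorithm together with its environment. In Phase 2 the user may rely on its own randomness, on Phase 1, and on earlier outputs $\tilde y_t$, but not on the raw observations of that phase.

Conditionally on Phase 1, let $\mathbb P$ be the law of the Phase 2 transcript. Let $\mathbb Q$ be its law in the *ideal model*, where each $\tilde y_t\in\{\pm\sigma\}$ has conditional mean exactly $\theta_t-\bar\theta+b$.

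**Theorem 5.1.** *Let $T\ge C\Lambda^{65}/\alpha$. With probability at least $1-\delta$ over Phase 1, the program is feasible, $\hat\sigma\le C\Lambda^{68}/(\alpha\epsilon)$, and for every shift, user and event $\mathcal E$,*
$$|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|\le\epsilon\sqrt{\mathbb Q(\mathcal E)} .$$

**Analysis.** The function $\hat\varphi$ is itself a characteristic function, so Section 3 applies to it directly. However, it mixes the noise with the unknown signal. The next lemma shows that the only effect of this mixing is centering.

**Lemma 5.2.** *Under the conditions of Theorem 5.1, with probability at least $1-\delta$ we have $4\le B\le C\Lambda^{67}/\alpha$ and*
$$\sup_{|\theta|\le1}\big|\mathbb E_\xi\psi(\theta+\xi)-(\theta-\bar\theta)\big|\le12B\sqrt{\Lambda/T}.$$

*Proof.* Except with probability $e^{-\alpha T/8}\le\delta/2$, at least $\alpha T/2$ of the first $T$ observations lie in $[a-2,a+2]$. Their empirical law then satisfies Assumption 2.4 with $\alpha/4$. Since $T\ge16/(\alpha\gamma)$, Lemma 3.4 gives feasibility and the upper bound on $B$. The constraint $l=1$ gives $B\ge4$.

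Let $M(z)=T^{-1}\sum_{t\le T}e^{iz\theta_t}$. The terms $e^{i\omega y_t}-e^{i\omega\theta_t}\varphi(\omega)$ are martingale differences. Apply the Azuma–Hoeffding inequality to their real and imaginary parts. A union bound shows that, except with probability $\delta/2$,
$$\max_{\omega\in\Omega_L}|\hat\varphi(\omega)-M(\omega)\varphi(\omega)|\le\tau:=2\sqrt{\Lambda/T}.\tag4$$

On the disc $|z|\le1/2$ we have $|M(z)-1|\le e^{1/2}-1$. Hence $F(z):=e^{iz\theta}/M(z)$ is analytic and bounded by $5$ there, and $F'(0)=i(\theta-\bar\theta)$. By Cauchy's estimate, on $\Omega_L$ it is within $5\cdot2^{-k}\le5/T$ of its Taylor polynomial of degree $k$. Therefore
$$\mathbb E_\xi\sum_\omega c_\omega e^{i\omega(\theta+\xi)}=\sum_\omega c_\omega M(\omega)\varphi(\omega)F(\omega)\overset{(a)}=\sum_\omega c_\omega\hat\varphi(\omega)F(\omega)+R_1\overset{(b)}=F'(0)+R_1+R_2 .$$
In $(a)$, $|R_1|\le5B\tau$ by (4). In $(b)$, $|R_2|\le5B/T$ by the constraints of the program. Taking imaginary parts proves the claim. ∎

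*Proof of Theorem 5.1.* Condition on the event of Lemma 5.2, which gives the bound on $\hat\sigma$. The output probabilities are valid because $|\psi+b|\le B+1\le\sigma$.

Let $m_t$ and $m_t^0$ be the conditional means of $\tilde y_t$ under $\mathbb P$ and $\mathbb Q$. Then
$$|m_t^0|\le3\le\frac\sigma2,\qquad|m_t-m_t^0|\le15B\sqrt{\Lambda/T}\le\frac{\epsilon\sigma}{2\sqrt T}.\tag5$$
The user's conditional laws agree in the two models. So the likelihood ratio $W=d\mathbb P/d\mathbb Q$ has one factor for each output. Under $\mathbb Q$, each factor has conditional second moment
$$1+\frac{(m_t-m_t^0)^2}{\sigma^2-(m_t^0)^2}\le1+\frac{\epsilon^2}{3T}.$$
Thus $\mathbb E_{\mathbb Q}(W-1)^2\le e^{\epsilon^2/3}-1\le\epsilon^2$. Applying Cauchy–Schwarz to $\mathbb E_{\mathbb Q}[(W-1)\mathbf 1_{\mathcal E}]$ finishes the proof. ∎

## 6 Extensions

Section 6.1 restores the Gaussian output when the noise can be sampled. Section 6.2 deals with the unknown offset in supervised learning.

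### 6.1 Noise Samples in Place of the Noise Law

**Theorem 6.1.** *Let $\epsilon,\delta\in(0,1/2]$, $\Lambda'=\log(24T/(\epsilon\delta))$, and $T\ge C\Lambda'^{65}/\alpha$. Given $\alpha$, any $\sigma\ge C\Lambda'^{68}/(\alpha\epsilon)$, and $T$ independent samples from $P$, one can efficiently construct a randomized map $K$ with the following property. With probability at least $1-\delta$ over the samples, for every $\theta\in[-1,1]^T$ and fresh noise,*
$$\mathrm{TV}\Big(\big(K(\theta_t+\xi_t)\big)_{t\le T},\ \mathcal N(\theta,\sigma^2I_T)\Big)\le\epsilon .$$

*Proof Sketch.* We run Algorithm 1 on the empirical characteristic function. This adds a bias of order $T^{-1/2}$ to each score. Its cost in squared Hellinger distance is of order $1/T$ per coordinate. Appendix B has the full proof. ∎

A learner that chooses its own queries can obtain such samples by repeating one query. The value of the signal at that query then becomes the offset.

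### 6.2 Learning an Arbitrary Function Class

Let $y=f(x)+\xi$, where the features are i.i.d. from any distribution, $|f|\le1$, and $P$ is unknown. Take $T$ as in Theorem 5.1 with $\epsilon=1/2$, and set $\sigma$ to the upper bound on $\hat\sigma$ given there.

**Theorem 6.2.** *Suppose that an algorithm $\mathcal A$ receives $T$ i.i.d. examples with labels $\pm\sigma$ of conditional mean $f(x)$, and with probability $1-\delta$ returns $h$ with $\mathbb E(h-f)^2\le\eta$. Then $3T$ noisy examples and $O(\sqrt T)$ calls to $\mathcal A$ yield, with probability $1-O(\sqrt\delta)$:*

**(i)** *a list of $O(\sqrt T)$ hypotheses, one of which has $\mathbb E(h-f)^2\le\eta$;*

**(ii)** *a single hypothesis $\hat h$ with $\mathrm{Var}(\hat h(x)-f(x))=O(\eta+\sigma^2/T)$.*

*Proof.* Run Phase 1 once. For each $b$ in a grid of $[-1,1]$ with spacing at most $T^{-1/2}$, relabel the next $T$ examples and call $\mathcal A$. Let $h_b$ be its output, clipped to $[-1,1]$.

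For the grid point nearest to $\bar\theta$, the label mean differs from $f(x)$ by at most $12B\sqrt{\Lambda/T}+T^{-1/2}$. So (5) holds with $m_t^0=f(x_t)$. By the proof of Theorem 5.1, this call fails with probability at most $\delta+\sqrt\delta/2$. This gives (i).

Choose $\hat b$ to minimize the average of $(h_b(x)-b-\psi(y))^2$ over the last $T$ examples. Let $m(x)=\mathbb E[\psi(y)\mid x]$. The excess loss of $h_b-b$ over $m$ has mean $v_b=\mathbb E(h_b-b-m)^2$, absolute value at most $4B^2$, and second moment at most $16B^2v_b$. Bernstein's concentration inequality and a union bound give, with probability $1-\delta$,
$$v_{\hat b}\le3\min_bv_b+O(B^2\Lambda/T).$$
Since $|m-(f-\bar\theta)|\le\sigma/\sqrt T$ and $B^2\Lambda\le\sigma^2$, part (ii) follows with $\hat h=h_{\hat b}$. ∎

For example, let $f(x)=u(\langle w,x\rangle)$, where $\|x\|\le1$, $\|w\|\le D$, and $u:\mathbb R\to[-1,1]$ is an *unknown* nondecreasing 1-Lipschitz link. Kakade et al. (2011) learn such models from unbiased labels in $[0,1]$, with a number of samples polynomial in $D$ and the inverse accuracy. After rescaling the labels, Theorem 6.2 gives a polynomial-time learner under arbitrary noise, for any inverse polynomial $\alpha$. The algorithm of Diakonikolas et al. (2023) requires the link to be known.

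## 7 Conclusion

Every additive noise on a bounded parameter can be efficiently converted into Gaussian noise. Up to logarithms, the scale of the output is the inverse of the inlier mass. Samples of the noise can replace its law, and with neither available one can still produce unbiased binary labels for the centered signal. The best power of $\log(1/\delta)$ remains open: our results place it between $1/2$ and $67$. Vector-valued noise with dependent coordinates is another natural direction.

## Appendix A: Proof of Lemma 3.2

Assume that $r$ is not constant, since otherwise $S=X$ works. Sums and products over $s$ run over the moduli of its $m\le k$ roots, with multiplicity. For $w\ge0$,
$$|r(\pm w)|\ge R(w):=\prod_s|1-w/s| .$$
Define the smoothed root counts
$$N(w,t):=\sum_s\frac t{t+|w-s|},\qquad N(t):=N(0,t).$$
Both are nondecreasing in $t$, and $N(t)$ increases continuously from $0$ to $m$.

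Let $N_i=\frac14(5/4)^i$, and let $J$ be the largest index with $N_J<m$. Define $t_0<\dots<t_J$ by $N(t_i)=N_i$, and put $t_{J+1}=\infty$. Note that $m\le N_{J+1}$. Finally, let
$$E_i:=\{w\ge t_i:\ N(w,t_i)\ge N_i/8\},\qquad0\le i\le J .$$

**Lemma A.1.** *If $w>0$ belongs to no $E_i$, then $R(w)\ge1/2$.*

*Proof.* Since $N(t_0)=1/4$, every $s$ is at least $3t_0$. So for $w\le t_0$,
$$R(w)\ge1-\sum_st_0/s\ge1-\tfrac43N(t_0)=\tfrac23 .$$

Otherwise $t_j<w\le t_{j+1}$ for some $j\le J$. Write $t=t_j$. Since $N(w,t)\ge N(t)/(1+w/t)$ and $w\notin E_j$, we have $w>7t$. Define
$$\Delta(\zeta):=\sum_s\log\frac{\zeta+|w-s|}{\zeta+s}.$$

We first show that $\Delta(t)\ge0$. Fix $s$ and set
$$\ell=\log(1+w/t),\qquad u=\frac t{t+s},\qquad U=\frac w{w+s},\qquad v=\min\{w,s\}.$$
Concavity of the logarithm gives
$$\log\frac{t+w+s}{t+s}=\log\Big(1+\frac wtu\Big)\ge\ell u.\tag6$$
Next, let $x=\frac{2v}{t+w+s}$ and $x_0=\frac{2w}{t+2w}$, so that $x\le x_0$. Using $w>7t$ and $\frac s{t+s}\ge\frac v{t+w}$,
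$$\frac x{x_0}\le\frac{15}7\cdot\frac v{w+s},\qquad U-u=\frac{s(w-t)}{(w+s)(t+s)}\ge\frac34\cdot\frac v{w+s}.$$
Hence $x/x_0\le3(U-u)$, and
$$\log\frac{t+|w-s|}{t+w+s}=\log(1-x)\overset{(a)}\ge-\frac x{x_0}\log\Big(1+\frac{2w}t\Big)\overset{(b)}\ge-4\ell(U-u).\tag7$$
Here $(a)$ is concavity on $[0,x_0]$, and $(b)$ uses $1+2y\le(1+y)^{4/3}$ for $y\ge7$. Adding (6) and (7) and summing over $s$,
$$\Delta(t)\ge\ell\big(5N(t)-4N(w)\big)\ge\ell(5N_j-4N_{j+1})=0 .$$

For $1\le i\le j$ and $\zeta\in[t_{i-1},t_i]$, the assumption $w\notin E_i$ gives
$$\zeta\Delta'(\zeta)=N(w,\zeta)-N(\zeta)\le N_i/8-N_{i-1}<0 .$$
Thus $\Delta(t_0)\ge0$ as well. Since $w\notin E_0$,
$$R(w)\ge\prod_s\frac{|w-s|}{t_0+s}=e^{\Delta(t_0)}\prod_s\Big(1-\frac{t_0}{t_0+|w-s|}\Big)\ge1-N(w,t_0)\ge\frac12 .\qquad∎$$

**Lemma A.2.** *For $0\le i<j\le J+1$, the set $\{w\in E_i:w\le t_j\}$ can be covered by at most $2^{12}(25/16)^{j-i}$ intervals of length $2t_i$.*

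*Proof.* Take points $w_1,\dots,w_n$ of this set whose pairwise distances are at least $t_i$. Fix $s$ and let $d_l=|w_l-s|$. Counting the points on each side of $s$ gives
$$\sum_l\frac{t_i}{t_i+d_l}\le2H_n.\tag8$$
If $t_j<\infty$, then $n\le t_j/t_i$ and $t_j+s\le2t_j+d_l$. Therefore
$$\frac{t_j+s}{t_j}\sum_l\frac{t_i}{t_i+d_l}\le\sum_l\Big(\frac{2t_i}{t_i+d_l}+\frac{t_i}{t_j}\Big)\le4H_n+1 .$$
Multiplying by $t_j/(t_j+s)$ and summing over $s$ yields
$$nN_i/8\le\sum_lN(w_l,t_i)\le(4H_n+1)N_j .$$
If $t_j=\infty$, the same inequality follows from (8) and $m\le N_j$.

Since $H_n\le2\sqrt n-1$, we obtain $\sqrt n\le64N_j/N_i$. The intervals of radius $t_i$ around a maximal such family of points form the cover. ∎

*Proof of Lemma 3.2.* For $0\le i\le J$, the *cells of level $i$* are the half-open dyadic intervals of length $2^{\lfloor\log_2t_i\rfloor}\in(t_i/2,t_i]$. These partitions are nested. For each level and each of its cells, toss an independent coin with success probability $p=2^{-17}$. Call a cell *alive* if its own coin succeeds, and so do the coins of the cells containing it at all higher levels.

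For $x\in X$, let $\mathcal G_i(x)$ be the event that no alive cell of level $i$ contains a point $x'$ with $|x-x'|\in E_i$. Put $x$ in $S$ if its cell of level $0$ is alive and all the events $\mathcal G_i(x)$ hold.

Every cell containing a point of $S$ is alive. So no distance between two points of $S$ belongs to any $E_i$. By Lemma A.1, $|r(x-x')|\ge1/2$ for all $x,x'\in S$.

It remains to bound $\mathbb P(x\in S)$. Condition on the success of the $J+1$ coins of the cells containing $x$. Consider a cell of level $i$ that contains some $x'$ with $|x-x'|\in E_i$. It does not contain $x$, because $|x-x'|\ge t_i$. Let $j>i$ be the first level at which $x$ and $x'$ share a cell, with $j=J+1$ if there is none. Then $|x-x'|\le t_j$, and the cell is alive with conditional probability $p^{j-i}$.

An interval of length $2t_i$ meets at most five cells of level $i$, and $x'$ may lie on either side of $x$. By Lemma A.2, the conditional probability that $\mathcal G_i(x)$ fails is at most
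$$10\cdot2^{12}\sum_{l\ge1}(25p/16)^l<\tfrac12 .$$

The events $\mathcal G_i(x)$ depend on finitely many of the remaining coins and are decreasing in them. Decreasing events of independent coins are positively correlated (Harris, 1960). Therefore
$$\mathbb P(x\in S)\ge(p/2)^{J+1}=2^{-18(J+1)}\ge2^{-18}(4k)^{-56}\ge\gamma,$$
where we used $(5/4)^J<4k$ and $2^{18}\le(5/4)^{56}$. Hence $\mathbb E|S|\ge\gamma|X|$, and some outcome of the coins gives the required set. ∎

## Appendix B: Proof of Theorem 6.1

Set $k=\lceil2\log(30T/\epsilon^2)\rceil$ and $L=\lceil8/(\alpha\gamma)\rceil$. The assumption on $T$ ensures $L\le T$. Define $\rho$ as in Theorem 3.3, with $\alpha/2$ in place of $\alpha$. Let $\Lambda$ and $\tau$ be as in Section 5. The assumption on $\sigma$ ensures
$$\sigma\ge24\sqrt{k\Lambda}/(\rho\epsilon).$$

Let $\hat\varphi$ be the empirical characteristic function of the noise samples. By the Chernoff and Hoeffding bounds used in Lemma 5.2, two events hold together with probability $1-\delta$. First, the empirical law satisfies Assumption 2.4 with $\alpha/2$. Second, $|\hat\varphi-\varphi|\le\tau$ on $\Omega_L$. Condition on both, and let $K$ be Algorithm 1 with input $\hat\varphi$.

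We still have $|\psi_j|\le2\rho^{-j}$, so the bounds on $h_y$ and (2) remain valid. The score errors now satisfy
$$|d_j|\le2\rho^{-j}(4^{-k}+\tau)\le4\tau\rho^{-j}.$$
Thus the quantity in (3) is at most
$$V:=\frac{17\tau^2k}{\rho^2\sigma^2}+16^{-k}.$$

Fix one coordinate with parameter $\theta$. Write $g=\mathsf n(1+\bar h)$ and $g_0=\mathsf n(\cdot-\theta/\sigma)$. On $I$ we have $g\ge0$ and $g_0\ge\mathsf n/2$. Outside $I$ the density $p_\theta$ vanishes, and $g_0$ has mass at most $2e^{-k/2}$ by Cauchy–Schwarz. Hence
$$\begin{aligned}\int(\sqrt{p_\theta}-\sqrt{g_0})^2&\overset{(a)}\le2\int_I|p_\theta-g|+2\int_I\frac{(g-g_0)^2}{g_0}+\int_{I^c}g_0\\&\overset{(b)}\le10e^{-k/2}+4V\\&\le14e^{-k/2}+\frac{272k\Lambda}{T\rho^2\sigma^2}\overset{(c)}\le\frac{\epsilon^2}T .\end{aligned}$$
Step $(a)$ inserts $\sqrt g$ and uses $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/v\}$. Step $(b)$ uses (2) and (3). Step $(c)$ uses the choices of $k$ and $\sigma$.

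The squared Hellinger distance on the left is subadditive over independent coordinates, and its square root bounds the total variation distance. The $T$ outputs are therefore within total variation $\epsilon$ of $\mathcal N(\theta,\sigma^2I_T)$. ∎
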